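\documentclass[11pt,a4paper]{scrartcl}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[neverdecrease]{paralist}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem*{remark}{Remark}

\def\M{\mathcal{M}}
\def\R{\mathbb{R}}
\def\T{^{\mathrm{T}}}
\let\ol\overline
\let\ul\underline
\DeclareMathOperator{\supp}{supp}
\newcommand{\sd}{\mathbin{\triangle}}

\title{Combinatorial Characterizations of Principal~Pivot~Transforms of~Z-matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We characterize the principal pivot transforms of Z-matrices, in the setting
of oriented matroids. The complementary bases that display the Z-property
form a cube, and they are described by a 2-SAT formula obtained from $2n$
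feasibility problems. For a matrix, one linear program and $O(n^4)$ further
operations suffice to find them all. Conversely, linear programming reduces
to the recognition problem, which is therefore P-complete. By contrast,
principal pivot transforms of K-matroids are recognized with $4n$ oracle
queries. They are exactly the P-matroids on which simple principal pivoting
never chooses an element twice.
\end{abstract}

\section{Introduction}

A real square matrix with no positive entry outside its diagonal is called a
\emph{Z-matrix}. If its principal minors are all positive as well, it is a
\emph{K-matrix}. By a theorem of Fiedler and Pt\'ak~\cite{FP}, a
Z-matrix~$M$ is a K-matrix if and only if $Mx>0$ for some $x\ge0$, and if and
only if $M$ has a nonnegative inverse.

Both classes are prominent in the theory of the \emph{linear complementarity
problem} LCP$(M,q)$, in which $M\in\R^{n\times n}$ and $q\in\R^n$ are given
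and one seeks $w,z\in\R^n$ with
\[
 w-Mz=q,\qquad w,z\ge0,\qquad w\T z=0 .
\]
Deciding solvability is NP-complete in general (see~\cite{CPS}), but for a
Z-matrix the algorithm of Chandrasekaran~\cite{Cha} settles the problem in at
most $n$ pivots.

Which of two complementary variables is called $w_i$ and which~$z_i$ is a
matter of notation. For $\alpha\subseteq\{1,\dotsc,n\}$, let
$(w^\alpha,z^\alpha)$ arise from $(w,z)$ by exchanging $w_i$ and $z_i$ for
all $i\in\alpha$. A matrix $M^\alpha$ such that $w=Mz$ is equivalent to
$w^\alpha=M^\alpha z^\alpha$ exists precisely when $M_{\alpha\alpha}$ is
nonsingular. It is a \emph{principal pivot transform} of~$M$
(see~\cite{Tsa}), and the exchange turns LCP$(M,q)$ into an equivalent
problem LCP$(M^\alpha,q^\alpha)$. The Z-property, however, is usually lost.
We call the principal pivot transforms of Z-matrices \emph{Z*-matrices}, and
those of K-matrices \emph{K*-matrices}.

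Foniok, Fukuda and Klaus~\cite{FFK} introduced the corresponding classes of
oriented matroids, the \emph{Z*-matroids} and \emph{K*-matroids}, within
Todd's combinatorial theory of complementarity~\cite{Todd}. Extending a
result of~\cite{FFGL}, they proved the following.

\begin{thm}[{\cite[proof of Theorem~6.3; Section~7]{FFK}}]\label{thm:FFK}
On an extension of a K*-matroid, a simple principal pivot method chooses each
of the $2n$ elements at most once, whatever its pivot rule and its initial
complementary basis.
\end{thm}

So for a K*-matrix one need not know the right exchange~$\alpha$.
Chandrasekaran's algorithm does need it, and the definitions of both classes
merely assert that one of $2^n$ exchanges works. This suggests a question
that, to our knowledge, has not been studied: \emph{how can one tell whether
such an exchange exists, and what does it cost to find it?}

The closest earlier work concerns Mangasarian's \emph{hidden
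Z-matrices}~\cite{Man}, a larger class that is closed under principal pivot
transforms. Given a certificate of membership, their LCPs can be solved as
linear programs, and Pang~\cite{Pang} showed how to compute a certificate
when all principal minors are positive. Klaus~\cite{KlaT,KlaG} took this
theory to oriented matroids and related it to linear programs over cubes and
grids. A certificate of this kind is a general change of coordinates; it does
not say whether some exchange of variables produces a Z-matrix.

In this paper, we answer the question. Our main result
(Theorem~\ref{thm:main}) describes the admissible exchanges by a 2-SAT
formula, which is read off from the solutions of $2n$ independent feasibility
problems. It holds for all oriented matroids, without any nondegeneracy
assumption. It implies that the exchanges form a cube
(Theorem~\ref{thm:cube}), so their number is zero or a power of two. For
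K*-matroids no feasibility problem is needed, and we also prove the converse
of Theorem~\ref{thm:FFK} (Theorem~\ref{thm:K}).

We then show that, for matrices, the cost of finding the exchange is one
linear program. One system of $O(n)$ linear inequalities and $O(n^4)$ further
arithmetic operations are enough (Theorem~\ref{thm:oneLP}). In the other
direction, $O(n^2)$ operations turn an arbitrary system of linear
inequalities into an instance of the recognition problem, or into an LCP with
a Z*-matrix (Theorem~\ref{thm:hard}).

\section{Oriented matroids}

\subsection{Definitions and basic properties}

Our terminology follows~\cite{BLSWZ}; ``matroid'' always means oriented
matroid. A sign vector $X$ has positive, negative and zero sets $X^+$, $X^-$,
$X^0$ and support $\ul X=X^+\cup X^-$. The composition $X\circ Y$ agrees with
$X$ on~$\ul X$ and with $Y$ elsewhere. In the matroid of a real matrix, the
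\emph{vectors} are the sign vectors of the null space and the
\emph{covectors} are those of the row space. We use the following standard
facts.

\begin{compactenum}[(F1)]
\item Every vector $X$ is \emph{orthogonal} to every covector $Y$: the
products $X_f\cdot Y_f$ are all zero, or both signs occur among them.
\item Covectors are closed under negation and composition. If $Y,Y'$ are
covectors with $Y_g=-Y'_g\ne0$, then \emph{eliminating}~$g$ yields a covector
that is zero at~$g$ and equals $Y\circ Y'$ at every $f$ with
$Y_f\cdot Y'_f\ge0$. The same holds for vectors.
\item Let $B$ be a basis, $b\in B$ and $g\notin B$. The \emph{fundamental
circuit} $C(B,g)$ is the only vector that is positive at~$g$ and zero outside
$B\cup\{g\}$. The \emph{fundamental cocircuit} $D(B,b)$ is the only covector
that is positive at~$b$ and zero on $B\setminus\{b\}$. We have
$C(B,g)_b=-D(B,b)_g$, and replacing $b$ by~$g$ gives a basis exactly when
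this sign is nonzero.
\item A covector that vanishes on a set vanishes on every element spanned by
that set. A set contains a basis if and only if no nonzero covector vanishes
on it.
\end{compactenum}

\medskip
Algorithms access a matroid through an oracle that returns $C(B,g)$ for a
basis~$B$ and $g\notin B$. The collection of all these circuits is the
\emph{tableau} of~$B$; by (F3) it determines all $D(B,b)$.

\subsection{Complementarity in oriented matroids}

From now on $\M$ is a matroid of rank~$n$ on a set $E$ that is partitioned
into $n$ \emph{pairs} $\{e,\ol e\}$. Put $\ol F=\{\ol e:e\in F\}$, and call
$F$ \emph{complementary} if $F\cap\ol F=\emptyset$. One complementary
basis~$S_0$ is given. We write
\[
 Y\ge_e0 \quad\text{if}\quad Y_f\ge0\text{ for all }f\in E\setminus\{e,\ol e\}.
\]

An \emph{extension} of $\M$ is a matroid $\hat\M$ of rank~$n$ on $E\cup\{q\}$
whose restriction to $E$ is~$\M$. Its \emph{complementarity problem (OMCP)}
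asks for a vector $X\ge0$ with $X_q=+$ and $\ul X\cap E$ complementary. A
\emph{simple principal pivot method} starts at a complementary basis~$B$ and
repeatedly chooses an element $g\in B$ with $C(B,q)_g=-$ and replaces it
by~$\ol g$.

\begin{defn}
A \emph{Z-basis} is a complementary basis $S$ with $D(S,s)\ge_s0$ for all
$s\in S$. A \emph{Z*-matroid} is a matroid that has a Z-basis. A
\emph{P-matroid} is one in which every circuit $C$ has
$C_e\cdot C_{\ol e}=+$ for some~$e$. A \emph{K*-matroid} is a matroid with
both properties.
\end{defn}

To a matrix $M$ we associate the matroid of $[\,I\;\;{-M}\,]$, in which the
columns $i$ and $n+i$ form a pair and $S_0$ consists of the columns of~$I$.
Complementary bases correspond to principal pivot transforms~$M^\alpha$, and
their fundamental cocircuits are the sign vectors of the rows of
$[\,I\;\;{-M^\alpha}\,]$. Hence Z-bases correspond to the sets $\alpha$ for
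which $M^\alpha$ is a Z-matrix.

One trivial ambiguity has to be removed. Call $\{f,\ol f\}$ a \emph{twin
pair} if some covector $Y$ has $Y^+=\{f\}$ and $Y^-=\{\ol f\}$. By (F3), twin
pairs can be seen in the tableau of~$S_0$. By (F1), all vectors then satisfy
$X_f=X_{\ol f}$, so swapping $f$ and $\ol f$ is an automorphism of~$\M$. A
complementary $n$-element set is \emph{normal} if it agrees with $S_0$ on all
twin pairs. The Z-bases are obtained from the normal Z-bases by arbitrary
swaps in twin pairs.

\section{Z-matroids}

Throughout this section $S$ is a Z-basis of $\M$ and $T=\ol S$. We collect
some facts whose matrix versions are classical.

\begin{lem}\label{lem:Z}
Let $s\in S$.
\begin{compactenum}[\rm(i)]
\item If $X$ is a vector with $X_T\ge0$ and $X_{\ol s}=0$, then $X_s\le0$.
\item If $Y$ is a covector with $Y_S\ge0$ and $Y_s=0$, then $Y_{\ol s}\ge0$.
If moreover $Y_{\ol s}=0$, then $\ol s$ is spanned by $S\cap Y^0$.
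\end{compactenum}
\end{lem}

\begin{proof}
In (i) we have $X_f\cdot D(S,s)_f\ge0$ for all $f\ne s$, and (F1) applies. In
(ii) we have $C(S,\ol s)_f\cdot Y_f\le0$ for all $f\ne\ol s$. So
$Y_{\ol s}\ge0$, and in the case of equality $Y$ vanishes on the whole
support of $C(S,\ol s)$.
\end{proof}

\begin{remark}
Property (i) is the definition of a Z-matroid in~\cite{FFK}. Applied to the
circuits $C(S,t)$, it says that $S$ is a Z-basis. Thus our Z*-matroids are
those of~\cite{FFK}.
\end{remark}

\begin{defn}
For $A\subseteq S$ let $S[A]=(S\setminus A)\cup\ol A$. The set $A$ is a
\emph{K-set} if $S[A]$ is a basis and $C(S[A],a)_T\ge0$ for every $a\in A$.
\end{defn}

For a Z-matrix, the K-sets index the principal submatrices that have a
nonnegative inverse, that is, those that are K-matrices.

\begin{lem}\label{lem:sign}
Let $A$ be a K-set.
\begin{compactenum}[\rm(i)]
\item For $a\in A$, the covector $\Delta=-D(S[A],\ol a)$ has
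$\Delta^-=\{\ol a\}$ and $\Delta_a=+$.
\item For $s\in S\setminus A$ we have $D(S[A],s)\ge_s0$.
\end{compactenum}
\end{lem}

\begin{proof}
(i) By (F3), $\Delta$ is nonnegative on $A$ and zero on $S\setminus A$ and on
$\ol A\setminus\{\ol a\}$. Lemma~\ref{lem:Z}(ii) shows that it is nonnegative
on $T\setminus\ol A$, and that $\Delta_{\ol a}=-$ excludes $\Delta_a=0$.

(ii) Let $D=D(S[A],s)$. For $a\in A$, Lemma~\ref{lem:Z}(i) gives
$C(S[A],a)_s\le0$, that is, $D_a\ge0$. Hence $D_S\ge0$. Now $D$ vanishes
on~$\ol A$, and it is nonnegative on $T\setminus(\ol A\cup\{\ol s\})$ by
Lemma~\ref{lem:Z}(ii).
\end{proof}

\begin{lem}\label{lem:pivot}
Let $A$ be a K-set and $s\in S\setminus A$, and suppose that
$C(S[A],\ol s)_s=+$. Then $A'=A\cup\{s\}$ is a K-set. If, in an extension,
$C(S[A],q)$ is nonnegative on $T$ and negative at~$s$, then $C(S[A'],q)$ is
nonnegative on~$T$.
\end{lem}

\begin{proof}
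The circuit $C=C(S[A],\ol s)$ has $C_T\ge0$ by Lemma~\ref{lem:sign}(i). By
(F3), $S[A']$ is a basis and $C(S[A'],s)=C$. Let $g\in A$, or let $g=q$ under
the additional hypothesis. The circuit $X=C(S[A],g)$ has $X_T\ge0$ and
$X_s\le0$; for $g\in A$ the latter is Lemma~\ref{lem:Z}(i). Then $C(S[A'],g)$
equals $X$ if $X_s=0$, and otherwise arises from $X$ and $C$ by
eliminating~$s$. In both cases it is nonnegative on~$T$.
\end{proof}

These lemmas carry Chandrasekaran's algorithm~\cite{Cha} over to matroids.

\begin{prop}\label{prop:cha}
If a Z-basis is known, the OMCP is solved, or shown to be unsolvable, with at
most $2n+1$ queries.
\end{prop}

\begin{proof}
Starting from $A=\emptyset$, maintain a K-set $A$ such that $X=C(S[A],q)$ has
$X_T\ge0$. If $X\ge0$, it is a solution. Otherwise $X_s=-$ for some
$s\in S\setminus A$. If $C(S[A],\ol s)_s=+$, add $s$ to~$A$ by
Lemma~\ref{lem:pivot}. If not, the cocircuit $D(S[A],s)$ of~$\hat\M$ is
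nonnegative by Lemma~\ref{lem:sign}(ii), and it is positive at~$q$. By (F1),
no nonnegative vector is then positive at~$q$.
\end{proof}

\section{K*-matroids}

In a P-matroid every complementary $n$-element set is a basis~\cite{Todd}. If
$B$ is such a basis and $b\in B$, then $C(B,\ol b)_b=+$, because no other
pair lies in the support of this circuit. Let $B'$ arise from $B$ by
replacing $b$ with~$\ol b$. Then $C(B',b)=C(B,\ol b)$, and (F3) gives
\begin{equation}\label{eq:P}
 D(B',\ol b)=-D(B,b),\qquad
 D(B',g)_b=D(B,g)_{\ol b}\quad\text{for }g\in B\setminus\{b\}.
\end{equation}

\begin{thm}\label{thm:K}
For a P-matroid $\M$, the following statements are equivalent:
\begin{compactenum}[\rm(a)]
\item $\M$ is a K*-matroid;
\item no run of a simple principal pivot method on an extension of $\M$
chooses an element twice;
\item for every complementary basis $B$ and every $b\in B$, we have
$D(B,b)\ge_b0$ or $-D(B,b)\ge_b0$.
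\end{compactenum}
\end{thm}

\begin{proof}~
\begin{description}
\item{(a)${}\implies{}$(b):} This is Theorem~\ref{thm:FFK}.

\item{(b)${}\implies{}$(c):}
If (c) fails, there are a complementary basis $B$ and distinct
$b_1,b_2,b_3\in B$ such that $D(B,b_3)$ is positive at $\ol{b_1}$ and
negative at~$\ol{b_2}$. Let $B_J$ be $B$ with $b_j$ replaced by $\ol{b_j}$
for $j\in J$. By~\eqref{eq:P}, $D(B_1,b_3)_{b_1}=+$ and
$D(B_2,b_3)_{b_2}=-$.

Consider the lexicographic extension by $[b_1^-,b_2^+,b_3^+]$; see
\cite[Section~7.2]{BLSWZ}, and \cite{BW} for its use with P-matroids. For a
basis $B'\subseteq E$, $g\in B'$ and $D=D(B',g)$, the sign $C(B',q)_g$ in
this extension is the first nonzero term of $(D_{b_1},-D_{b_2},-D_{b_3})$.
With \eqref{eq:P} we obtain the following table.
\[
\begin{array}{llll}
 B' & g & D & (D_{b_1},-D_{b_2},-D_{b_3})\\ \hline
 B_{13} & \ol{b_3} & -D(B_1,b_3) & (-,*,*)\rule{0pt}{2.6ex}\\
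 B_{1}  & \ol{b_1} & -D(B,b_1)   & (-,*,*)\\
 B      & b_3      & \phantom{-}D(B,b_3)   & (0,0,-)\\
 B_{3}  & b_2      & \phantom{-}D(B_3,b_2) & (0,-,*)\\
 B_{23} & \ol{b_3} & -D(B_2,b_3) & (0,-,*)
\end{array}
\]
Its rows are five consecutive pivot steps, and $\ol{b_3}$ is chosen twice.

\item{(c)${}\implies{}$(a):}
Call $b\in B$ \emph{bad} if $D(B,b)\ge_b0$ fails, and take a complementary
basis $B$ with the fewest bad elements. Suppose that $b$ is bad, and replace
it by $\ol b$ to get~$B'$. By (c) and~\eqref{eq:P}, $\ol b$ is not bad
in~$B'$. Let $g\in B\setminus\{b\}$. If $D(B,g)_{\ol b}=0$, then
$D(B',g)=D(B,g)$. Otherwise, by~(c), the sign $D(B',g)_b=D(B,g)_{\ol b}$
decides in both bases whether $g$ is bad. So $B'$ has fewer bad elements, a
contradiction. Thus $B$ is a Z-basis.\qedhere
\end{description}
\end{proof}

\section{Z*-matroids}

Without the P-property, an arbitrary tableau no longer displays a sign
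pattern as in Theorem~\ref{thm:K}(c). We therefore look for tableaux in which
one row has the right signs.

\begin{defn}
A \emph{test basis} for $e\in E$ is a basis $B$, not necessarily
complementary, such that $e\in B$, $\ol e\notin B$ and $D(B,e)\ge_e0$.
\end{defn}

A Z-basis is a test basis for each of its elements. There may be many other
test bases for~$e$, with different cocircuits $D(B,e)$. We show that any one
of them determines the row of $e$ in every normal Z-basis containing~$e$.

Let $B$ be a test basis for $e$, and put
$F=\ul{D(B,e)}\setminus\{e,\ol e\}$. Note that $F\cup\{\ol e\}$ is disjoint
from~$B$. An element $f\in F$ is \emph{marked} if there is a
covector~$\Delta$ with
\begin{equation}\label{eq:mark}
 \Delta^-=\{\ol f\},\qquad f\in\Delta^+\subseteq F\cup\{\ol e\},
\end{equation}
and if, in the case $\Delta^+=\{f\}$, we also have $f\in S_0$. The support of
such a $\Delta$ can meet $B$ only in~$\ol f$. Hence $\ol f\in B$ and
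$\Delta=-D(B,\ol f)$, so the marks can be read off from the tableau of~$B$.
Define
\[
 I(e)=\{e\}\cup\{f: f\in F\text{ is marked}\}
      \cup\{\ol f: f\in F\text{ is not marked}\}.
\]

\begin{lem}\label{lem:key}
If $S$ is a normal Z-basis containing $e$, then $I(e)\subseteq S$, and the
support of $D(S,e)$ lies in $\{e\}\cup\ol{I(e)}$.
\end{lem}

The second and third steps of the proof adapt the classical description of
the feasible bases of a Leontief substitution system~\cite{Vei}.

\begin{proof}
Put $D=D(B,e)$, $T=\ol S$, $A=F\cap S$ and $R=S\setminus(A\cup\{e\})$. Then
$D_S\ge0$ and $S\cap D^0=R$.

First, if $t\in T$ lies outside $F\cup\ol A\cup\{\ol e\}$, then
$D_t=D_{\ol t}=0$, and $R$ spans $t$ by Lemma~\ref{lem:Z}(ii). Hence
\begin{equation}\label{eq:supp}
 \text{every covector vanishing on $R$ has its support in }
 F\cup\ol A\cup\{e,\ol e\}.
\end{equation}

Secondly, consider the set $R\cup\{e\}\cup(\ol A\setminus F)$.
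By~\eqref{eq:supp}, a covector vanishing on it has its support in
$F\cup\{\ol e\}$. Such a covector vanishes on $B$, and so is zero. Thus the
set contains a basis, and has at least $n$ elements. It follows that
$\ol A\cap F=\emptyset$ and that $S[A]$ is a basis. This basis is disjoint
from $F\cup\{\ol e\}$.

Thirdly, we show that $A$ is a K-set. Otherwise, for some $a\in A$, the
covector $\Delta=-D(S[A],\ol a)$ has a negative entry in~$A$. Then
$Y=\Delta\circ D$ satisfies
\[
 Y_e=+,\qquad Y_R=0,\qquad Y_{\ol A}\le0,\qquad A\not\subseteq Y^+ .
\]
Among all covectors with these four properties, choose $Y$ with the fewest
negative entries in~$A$. If $Y_g=-$ for some $g\in A$, then eliminating $g$
from $Y$ and $D$ preserves the four properties and creates no new negative
entry in~$A$, contrary to the choice of~$Y$. So $Y_S\ge0$, and
$A_0=A\cap Y^0$ is nonempty. By Lemma~\ref{lem:Z}(ii) and $Y_{\ol A}\le0$,
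the covector $Y$ vanishes on $\ol{A_0}$, and $R\cup A_0$ spans~$\ol{A_0}$.
The set $R\cup\ol{A_0}\subseteq S[A]$ is independent and as large as
$R\cup A_0$, so it spans~$A_0$ in turn. But $D$ vanishes on $R\cup\ol{A_0}$
and is positive on~$A_0$, which contradicts~(F4).

Finally, we show that the marked elements are exactly those of~$A$. Let
$f\in A$. By Lemma~\ref{lem:sign}(i) and~\eqref{eq:supp}, the covector
$\Delta=-D(S[A],\ol f)$ satisfies~\eqref{eq:mark}. If $\Delta^+=\{f\}$, then
$\{f,\ol f\}$ is a twin pair, and $f\in S_0$ because $S$ is normal. So $f$ is
marked. Now let $f\in F\setminus A$, so that $\ol f\in S\setminus A$, and
suppose that $\Delta$ satisfies~\eqref{eq:mark}. Its support meets $S[A]$
only in~$\ol f$, whence $-\Delta=D(S[A],\ol f)$. Lemma~\ref{lem:sign}(ii)
forces $\Delta^+=\{f\}$. Thus $\{f,\ol f\}$ is a twin pair, and $f\notin S$
gives $f\notin S_0$. So $f$ is not marked.

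Consequently $I(e)=\{e\}\cup A\cup\ol{F\setminus A}\subseteq S$. The
cocircuit $D(S,e)$ vanishes on $R\cup A$, so by~\eqref{eq:supp} its support
lies in $\{e,\ol e\}\cup\ol A\cup(F\setminus A)=\{e\}\cup\ol{I(e)}$.
\end{proof}

Suppose that a test basis has been chosen for every element of a set
$W\subseteq E$. Call $e\in W$ \emph{admissible} if some basis $B'$ is
disjoint from $\ol{I(e)}$ and some covector $Y^e$ satisfies
\[
 Y^e_e=+,\qquad Y^e\ge_e0,\qquad \ul{Y^e}\subseteq\{e\}\cup\ol{I(e)} .
\]
In that case $Y^e=D(B',e)$ for every such basis~$B'$. So $Y^e$ is unique, and
one tableau decides admissibility. We can now state our main result.

\begin{thm}\label{thm:main}
Suppose that $W$ contains every normal Z-basis; for instance, let $W$ consist
of all elements that have a test basis. For a normal complementary set $S$ of
$n$ elements, the following statements are equivalent:
\begin{compactenum}[\rm(a)]
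\item $S$ is a Z-basis;
\item every $e\in S$ is admissible and satisfies $I(e)\subseteq S$.
\end{compactenum}
If they hold, then $D(S,e)=Y^e$ for all $e\in S$.
\end{thm}

\begin{proof}
If (a) holds, Lemma~\ref{lem:key} gives (b), with $B'=S$ and $Y^e=D(S,e)$. If
(b) holds, then for each $e\in S$ the support of $Y^e$ meets $S$ in $e$
alone. By (F4), no element of $S$ is spanned by the others, so $S$ is a
basis. By (F3), $D(S,e)=Y^e\ge_e0$.
\end{proof}

Introduce one Boolean variable for each pair, recording which of its elements
lies in~$S$. Normality and admissibility are then expressed by clauses with
one literal, and the conditions $I(e)\subseteq S$ by implications between two
literals. Thus the normal Z-bases are the solutions of a 2-SAT formula with
$O(n^2)$ clauses. The last sentence of the theorem restricts them further.

\begin{thm}\label{thm:cube}
Let $S$ be a normal Z-basis. Then $E$ is the disjoint union of sets
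$U_0,U_1,\dotsc,U_k$, each a union of pairs and all but $U_0$ nonempty, such
that
\begin{compactenum}[\rm(i)]
\item the normal Z-bases are exactly the $2^k$ sets
$S\sd\bigcup_{j\in J}U_j$ with $J\subseteq\{1,\dotsc,k\}$;
\item if $Q$ is a normal Z-basis and $e\in Q\cap U_j$, where $0\le j\le k$,
then the support of $D(Q,e)$ lies in $U_0\cup U_j$.
\end{compactenum}
\end{thm}

\begin{proof}
Call $U=R\sd R'$ a \emph{difference} if $R$ and $R'$ are normal Z-bases. For
$e\in R\cap R'$, Theorem~\ref{thm:main} gives $D(R,e)=D(R',e)$, so this
cocircuit vanishes on~$U$. By (F3), the circuits $C(R,g)$ with
$g\in U\setminus R$ therefore lie within~$U$, and $U$ has rank $|U|/2$. Hence
$Q\cap U$ spans $U$ for every normal Z-basis~$Q$, and
\begin{equation}\label{eq:diff}
 D(Q,e)\text{ vanishes on }U\text{ for all }e\in Q\setminus U.
\end{equation}

Let $U_0$ consist of the elements that lie in no difference. Divide the other
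elements into classes $U_1,\dotsc,U_k$, putting two elements together if they
lie in the same differences.

To prove (ii), let $f\notin U_0$ be in the support of $D(Q,e)$.
By~\eqref{eq:diff}, every difference containing $f$ contains~$e$. Now
consider a difference $R\sd R'$ that does not contain~$f$. As $f\notin U_0$,
there is a normal Z-basis $R''$ such that both $R\sd R''$ and $R'\sd R''$
contain~$f$. Both then contain $e$, and so $e\notin R\sd R'$. Hence $e$ and
$f$ are in the same class.

Every normal Z-basis has the form given in~(i), because differences are
unions of classes. Conversely, let $R$ have this form and let
$e\in R\cap U_j$. Some normal Z-basis $Q$ agrees with $R$ on $U_0\cup U_j$.
By~(ii), the support of $D(Q,e)$ meets $R$ in $e$ alone. As in the proof of
Theorem~\ref{thm:main}, it follows that $R$ is a Z-basis.
\end{proof}

Each twin pair doubles the number of Z-bases, so we obtain the following
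statement about matrices.

\begin{cor}
For every real square matrix $M$, the number of sets $\alpha$ such that
$M^\alpha$ exists and is a Z-matrix is zero or a power of two.
\end{cor}

\section{Algorithmic aspects}

For K*-matroids the Z-basis is visible in the very first tableau.

\begin{prop}\label{prop:K}
With at most $4n$ queries one can decide whether $\M$ is a K*-matroid and, if
it is, find a Z-basis.
\end{prop}

\begin{proof}
Read the tableau of $S_0$. Let $S$ arise from $S_0$ by replacing with $\ol b$
every $b$ for which $D(S_0,b)\ge_b0$ fails. Move from $S_0$ to~$S$, and then
from $S$ to~$\ol S$, one pair at a time. Before an element $b$ leaves the
current basis $B$, check that $C(B,\ol b)_b=+$. On reaching $S$, check that
it is a Z-basis. Accept if all checks succeed.

Suppose that $\M$ is a K*-matroid with a normal Z-basis~$Q$. All checks of
the first kind succeed in a P-matroid. For the same reason every subset
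of~$Q$ is a K-set, by Lemma~\ref{lem:pivot}. So Lemma~\ref{lem:sign} applies
to $S_0=Q[Q\setminus S_0]$. It shows that $D(S_0,b)\ge_b0$ holds for
$b\in S_0\cap Q$. It also shows that this fails for $b\in S_0\setminus Q$,
since such a $b$ is in no twin pair. Hence $S=Q$, and we accept.

Conversely, if we accept, then $S$ itself is a K-set by
Lemma~\ref{lem:pivot}. The composition of the circuits $C(\ol S,s)$,
$s\in S$, is a vector $X\ge0$ with $X_S>0$. A matroid with a Z-basis $S$ and
such a vector is a P-matroid~\cite[Theorem~5.4]{FFK}.
\end{proof}

A test basis for $e$ exists if and only if $\M\setminus\{\ol e\}$ has
rank~$n$ and has a nonnegative covector that is positive at~$e$. Finding one,
or showing that there is none, is the feasibility problem of oriented matroid
programming~\cite{Bla}.

\begin{thm}\label{thm:alg}
After solving these $2n$ feasibility problems, one can decide whether $\M$ is
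a Z*-matroid with $O(n^2)$ queries and $O(n^4)$ other steps. If it is, one
also obtains the description of its Z-bases in Theorem~\ref{thm:cube}, and
the answer to the OMCP of a given extension.
\end{thm}

\begin{proof}
Let $e$ have a test basis. Its tableau gives $I(e)$. To look for a basis
disjoint from $G=\ol{I(e)}$, start from $S_0$ and pass once through the
elements $g\notin S_0\cup G$. Exchange $g$ for an element of $G$ whenever its
current fundamental circuit contains one. The final basis $B'$ has the
property that $B'\setminus G$ spans $E\setminus G$, so it avoids $G$ if any
basis does. Its tableau decides admissibility. This takes $O(n)$ queries for
each~$e$.

The 2-SAT formula is solved in $O(n^2)$ steps~\cite{APT}. Solving it again
for all ways of fixing one or two variables determines $U_0,\dotsc,U_k$. The
OMCP is handled by Proposition~\ref{prop:cha}.
\end{proof}

For a matrix, one feasibility problem can do the work of all~$2n$. Let $V$ be
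the row space of $[\,I\;\;{-M}\,]$. By a theorem of Tucker~\cite{Tuc}, the
system
\begin{equation}\label{eq:tucker}
 x\in V^\perp,\qquad y\in V,\qquad x,y\ge0,\qquad x+y\ge\mathbf 1
\end{equation}
always has a solution. Since $x\T y=0$, the supports of $x$ and $y$
partition~$E$.

\begin{thm}\label{thm:oneLP}
Given $M\in\R^{n\times n}$ and one solution of~\eqref{eq:tucker}, one can
decide with $O(n^4)$ arithmetic operations whether $M$ is a Z*-matrix. If it
is, one can describe all its Z-bases and solve a given LCP$(M,q)$, or show it
to be unsolvable, within the same bound.
\end{thm}

\begin{proof}
Gaussian elimination computes a tableau, or a basis avoiding a given set, in
$O(n^3)$ operations. In view of the previous proof, it suffices to find test
bases for a set $W$ that contains every normal Z-basis. We may assume that a
normal Z-basis $S$ exists. Indeed, if a step below cannot be carried out
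because this assumption is false, we reject; and the 2-SAT formula never has
a solution that is not a Z-basis.

Let $e\in\supp y$. If $E\setminus\{\ol e\}$ contains no basis, then $e$ has
no test basis. Otherwise the polyhedron $\{v\in V: v_e=1,\ v\ge_e0\}$ is
pointed and contains $y/y_e$. The standard passage from a feasible point to a
basic feasible solution (see~\cite{Sch}) yields a test basis in $O(n^3)$
operations.

Let $K$ be the union of the pairs contained in $\supp x$. By
Lemma~\ref{lem:Z}(i), $S\cap\supp x=S\cap K$. So only the elements of $K$
remain to be treated, and we are done if $K=\emptyset$.

By Lemma~\ref{lem:Z}(ii), applied to~$y$, the set $S\cap K$ spans~$K$. The
Z-matrix belonging to $S$ therefore has the block form
$\left(\begin{smallmatrix}P&P'\\0&N\end{smallmatrix}\right)$, where $P$ is
indexed by the pairs in~$K$. Since $x\ge0$ is positive on $K$ and $P'\le0$,
the matrix $P$ maps some positive vector to a positive vector. So $P$ is a
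K-matrix, and every subset of $S\cap K$ is a K-set.

The contraction $\M/K$ is the matroid of~$N$. Its row space consists of the
vectors of $V$ that vanish on~$K$, so we can compute with it without
knowing~$S$. It has the complementary basis $S_0\setminus K$. Its twin pairs
are twin pairs of~$\M$, so $S\setminus K$ is one of its normal Z-bases. The
restrictions of $x$ and $y$ solve its system~\eqref{eq:tucker}, and now no
pair lies in the support of~$x$. By the case already treated, we can compute
the normal Z-bases of $\M/K$, in the form of one such basis and sets
$U_0,\dotsc,U_k$.

Now let $e\in K$, and fix a complementary set $B\subseteq K$ of size $|K|/2$
containing~$e$. It spans~$K$ because $P$ is a K-matrix. For a normal Z-basis
$R$ of $\M/K$, let $d(R)\in V$ be the vector that is $1$ at~$e$ and $0$ on
the rest of the basis $B\cup R$. If $e\in S$, then $d(S\setminus K)\ge_e0$ by
Lemma~\ref{lem:sign}(ii).

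Let $R'=R\sd U_j$ with $j\ge1$. The vector $d(R')-d(R)$ vanishes on~$B$, and
hence on~$K$. It is therefore the linear combination, with coefficients
$d(R')_f$, of the rows indexed by $f\in R\cap U_j$ in the real tableau of~$R$
for $\M/K$. This has two consequences. First, by Theorem~\ref{thm:cube}(ii)
its support lies in $U_0\cup U_j$. So the entries of $d(R)$ on~$K$ do not
depend on~$R$, and those on $U_j$ depend only on $R\cap U_j$. Secondly, if
$d(R)$ and $d(R')$ are both nonnegative on~$U_j$, then $d(R')\ge d(R)$
on~$U_0$, and by symmetry the two agree on~$U_0$.

For each $j\ge1$, pick any of the two choices for $R\cap U_j$ that makes
$d(R)$ nonnegative on~$U_j$. If $e\in S$, this is possible, and the resulting
$d(R)$ agrees with $d(S\setminus K)$ on $K\cup U_0$. Then $B\cup R$ is a test
basis for~$e$. If no test basis results, we leave $e$ out of~$W$. Two bases
that differ on all of $U_1,\dotsc,U_k$ display both choices for every~$j$, so
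$O(n^3)$ operations suffice for each~$e$.
\end{proof}

\begin{cor}\label{cor:poly}
Rational Z*-matrices can be recognized, and their LCPs solved, in polynomial
time.
\end{cor}

\begin{proof}
System~\eqref{eq:tucker} is solvable in polynomial time, and the linear
algebra above can be done with numbers of polynomial size~\cite{Sch}.
\end{proof}

\begin{remark}
The algorithm is strongly polynomial if \eqref{eq:tucker} is solved by one of
the strongly polynomial methods for linear programming announced in 2026; see
\cite{SPLP} and the work of OpenAI cited there. None of our proofs depends on
these methods.
\end{remark}

\section{Reduction from linear programming}

Neither Chandrasekaran's algorithm nor Proposition~\ref{prop:K} calls on a
general method for linear programming, so one might hope to remove
\eqref{eq:tucker} as well. We show that any algorithm for Z*-matrices is
itself such a method. Our instances have a symmetric part of rank one; such
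matrices are known as almost skew-symmetric~\cite{CS}.

\begin{lem}\label{lem:skew}
Let $G\in\R^{n\times n}$ be skew-symmetric with $G_{\alpha\alpha}$
nonsingular, and let LCP$(G,p)$ be transformed into
LCP$(G^\alpha,p^\alpha)$. Then for every $\lambda\in\R$,
\[
 (G-\lambda pp\T)^\alpha=G^\alpha-\lambda\,p^\alpha(p^\alpha)\T .
\]
\end{lem}

\begin{proof}
Consider the space of all $(w,z,\tau)$ with $w=Gz+\tau p$, or equivalently
$w^\alpha=G^\alpha z^\alpha+\tau p^\alpha$. The exchange preserves $w\T z$.
Taking $\tau=0$, we see that $G^\alpha$ is skew-symmetric. Hence
$\tau\,p\T z=\tau\,(p^\alpha)\T z^\alpha$ on the whole space. The linear
forms $p\T z$ and $(p^\alpha)\T z^\alpha$ thus agree where $\tau\ne0$, and
therefore everywhere. Imposing the equation $\tau=-\lambda p\T z$ on both
descriptions gives the claim.
\end{proof}

If $p^\alpha>0$, the right-hand side is a negative matrix for
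large~$\lambda$. So the optimal basis of a nondegenerate linear program is a
Z-basis of a matrix that can be written down without knowing that basis.

\begin{thm}\label{thm:hard}
Let $H\in\mathbb Z^{m\times d}$, $b\in\mathbb Z^m$ and $n=m+d+1$. With
$O(n^2)$ arithmetic operations one can construct $M\in\mathbb Z^{n\times n}$
and $q\in\mathbb Z^n$ such that some principal pivot transform of $M$ has
only negative entries, and the following statements are equivalent:
\begin{compactenum}[\rm(a)]
\item the system $Hx\ge b$, $x\ge0$ has a solution;
\item LCP$(M,q)$ has a solution;
\item $\left(\begin{smallmatrix}M&-q\\0&0\end{smallmatrix}\right)$ is a
Z*-matrix.
\end{compactenum}
\end{thm}

\begin{proof}
Let $H'=[\,\mathbf 1\;\;H\,]$, and let $c\in\R^{d+1}$ and $u\in\R^n$ be the
first unit vectors. Put
\[
 G=\begin{pmatrix}0&-(H')\T\\H'&0\end{pmatrix},\qquad
 p_0=\begin{pmatrix}c\\-b\end{pmatrix},\qquad L=(2+\sigma)^n,
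\]
where $\sigma$ is the sum of the absolute values of the entries of $G$
and~$p_0$. All minors of $[\,I\;\;{-G}\;\;p_0\,]$ have absolute value at most
$L-1$. Define
\[
 p=L^np_0+(L^{n-1},\dotsc,L,1)\T,\qquad M=G-L^3pp\T,\qquad q=-(M+I)u .
\]

The vector $p$ is the usual lexicographic perturbation of~$p_0$. If $Q$
consists of $n-1$ independent columns of $[\,I\;\;{-G}\,]$, then
$\det[\,Q\;\;p\,]=\sum_{i=0}^n\delta_iL^{n-i}$, where
$\delta_0=\det[\,Q\;\;p_0\,]$, and the $\delta_i$ are integers with
$|\delta_i|\le L-1$ that are not all zero. So this determinant is nonzero,
and it has the sign of $\delta_0$ if $\delta_0\ne0$.

Write $p=(c',-b')$; then $c'>0$ and $b'\le L^nb$. The problem LCP$(G,p)$
consists of the optimality conditions for minimizing $(c')\T x$ over
$\mathcal P=\{x\ge0:H'x\ge b'\}$. This program is feasible and bounded, so
the LCP has a solution $(w,z)$; write $z=(x,y)$ and $\alpha=\supp z$. Since
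$p$ is not spanned by $n-1$ columns of $[\,I\;\;{-G}\,]$, the solution has
exactly $n$ positive entries, and their columns are independent. Thus
$G^\alpha$ exists and $p^\alpha>0$. By Cramer's rule, the entries of
$G^\alpha$ are at most $L-1$ and those of $p^\alpha$ exceed $1/L$. By
Lemma~\ref{lem:skew},
\begin{equation}\label{eq:neg}
 \text{all entries of $M^\alpha$ are smaller than $-1$.}
\end{equation}

Next we claim that (a) holds if and only if $1\notin\alpha$. By Cramer's rule
and the sign property above, the same basis gives a solution of LCP$(G,p_0)$,
with $z$-part $(x^0,y^0)$, say. If $1\notin\alpha$, then $x^0_1=0$, and the
other entries of $x^0$ solve the system in~(a). For the converse, note that
$x\in\mathcal P$ and $y^0$ satisfy complementary slackness for the
objective~$c$, and that $y^0$ is dual feasible. So $x$ minimizes the first
coordinate over~$\mathcal P$. If $\tilde x$ solves the system in~(a), then
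$(0,L^n\tilde x)\in\mathcal P$. Hence $x_1=0$, that is, $1\notin\alpha$.

The equation $w-Mz=q$ can be written as $w+u=M(z-u)$. Exchanging the
coordinates in~$\alpha$, we find that the transformed right-hand side of
LCP$(M,q)$ is
\[
 q^\alpha=\begin{cases}
  -(M^\alpha+I)u>0&\text{if }1\notin\alpha,\\
  \phantom{-}(M^\alpha+I)u<0&\text{if }1\in\alpha,
 \end{cases}
\]
where the inequalities follow from~\eqref{eq:neg}. In the first case
$z^\alpha=0$ gives a solution. In the second case
$w^\alpha=M^\alpha z^\alpha+q^\alpha<0$ for all $z^\alpha\ge0$. So (a) and
(b) are equivalent.

The matrix in (c) has a zero last row. Its principal pivot transforms are
therefore the matrices
$\left(\begin{smallmatrix}M^\gamma&-q^\gamma\\0&0\end{smallmatrix}\right)$
with $\gamma\subseteq\{1,\dotsc,n\}$. If (a) holds, then $\gamma=\alpha$
gives a Z-matrix. If some $\gamma$ gives a Z-matrix, then $q^\gamma\ge0$, and
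(b) holds.
\end{proof}

\begin{cor}
Recognizing rational Z*-matrices is P-complete under NC reductions.
Recognizing rational K*-matrices is in NC.
\end{cor}

\begin{proof}
The first problem is in P by Corollary~\ref{cor:poly}. Deciding the
solvability of linear inequalities is P-hard~\cite{DLR}, and the construction
in Theorem~\ref{thm:hard} uses only integer sums and products, so it is
in~NC. By the proof of Proposition~\ref{prop:K}, $M$ is a K*-matrix if and
only if $M^\alpha$ exists and is a Z-matrix with a nonnegative inverse, where
$\alpha$ indexes the rows of $M$ with a positive off-diagonal entry. Matrix
inversion is in NC~\cite{Csa}.
\end{proof}

Theorem~\ref{thm:alg} reduces the recognition of Z*-matroids to oriented
matroid programming, while Theorem~\ref{thm:hard} gives the reverse reduction
for matrices only. Its proof rests on the duality gap $p\T z$, which compares
objective values at unrelated bases, and an oriented matroid does not provide
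such comparisons. We do not know whether the two problems are equivalent in
the nonrealizable case as well.

\begin{thebibliography}{99}\small

\bibitem{APT} B.~Aspvall, M.~F. Plass and R.~E. Tarjan. A linear-time
algorithm for testing the truth of certain quantified Boolean formulas.
\emph{Inform. Process. Lett.} 8 (1979), 121--123.

\bibitem{BLSWZ} A.~Bj\"orner, M.~Las Vergnas, B.~Sturmfels, N.~White and
G.~M. Ziegler. \emph{Oriented Matroids}. 2nd ed., Cambridge University Press,
1999.

\bibitem{Bla} R.~G. Bland. A combinatorial abstraction of linear programming.
\emph{J. Combin. Theory Ser.~B} 23 (1977), 33--57.

\bibitem{BW} M.~Borzechowski and S.~Weber. On degeneracy in the P-matroid
oriented matroid complementarity problem. arXiv:2302.14585.

\bibitem{Cha} R.~Chandrasekaran. A special case of the complementary pivot
problem. \emph{Opsearch} 7 (1970), 263--268.

\bibitem{CS} P.~N. Choudhury and K.~C. Sivakumar. Tucker's theorem for almost
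skew-symmetric matrices and a proof of Farkas' lemma. \emph{Linear Algebra
Appl.} 482 (2015), 55--69.

\bibitem{CPS} R.~W. Cottle, J.-S. Pang and R.~E. Stone. \emph{The Linear
Complementarity Problem}. Academic Press, 1992.

\bibitem{Csa} L.~Csanky. Fast parallel matrix inversion algorithms.
\emph{SIAM J. Comput.} 5 (1976), 618--623.

\bibitem{DLR} D.~Dobkin, R.~J. Lipton and S.~Reiss. Linear programming is
log-space hard for~P. \emph{Inform. Process. Lett.} 8 (1979), 96--97.

\bibitem{FP} M.~Fiedler and V.~Pt\'ak. On matrices with non-positive
off-diagonal elements and positive principal minors. \emph{Czechoslovak Math.
J.} 12 (1962), 382--400.

\bibitem{FFGL} J.~Foniok, K.~Fukuda, B.~G\"artner and H.-J. L\"uthi. Pivoting
in linear complementarity: two polynomial-time cases. \emph{Discrete Comput.
Geom.} 42 (2009), 187--205.

\bibitem{FFK} J.~Foniok, K.~Fukuda and L.~Klaus. Combinatorial
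characterizations of K-matrices. \emph{Linear Algebra Appl.} 434 (2011),
68--80. Statements are numbered as in arXiv:0911.2171.

\bibitem{KlaT} L.~Klaus. \emph{A Fresh Look at the Complexity of Pivoting in
Linear Complementarity}. PhD thesis, ETH Zurich, 2012.

\bibitem{KlaG} L.~Klaus. A strongly polynomial reduction for linear programs
over grids. arXiv:1405.1827.

\bibitem{Man} O.~L. Mangasarian. Linear complementarity problems solvable by
a single linear program. \emph{Math. Programming} 10 (1976), 263--270.

\bibitem{Pang} J.-S. Pang. On discovering hidden Z-matrices. In
\emph{Constructive Approaches to Mathematical Models}, Academic Press, 1979,
231--241.

\bibitem{Sch} A.~Schrijver. \emph{Theory of Linear and Integer Programming}.
Wiley, 1986.

\bibitem{Todd} M.~J. Todd. Complementarity in oriented matroids. \emph{SIAM
J. Algebraic Discrete Methods} 5 (1984), 467--485.

\bibitem{Tsa} M.~J. Tsatsomeros. Principal pivot transforms: properties and
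applications. \emph{Linear Algebra Appl.} 307 (2000), 151--165.

\bibitem{Tuc} A.~W. Tucker. Dual systems of homogeneous linear relations. In
\emph{Linear Inequalities and Related Systems}, Princeton University Press,
1956, 3--18.

\bibitem{Vei} A.~F. Veinott, Jr. Extreme points of Leontief substitution
systems. \emph{Linear Algebra Appl.} 1 (1968), 181--194.

\bibitem{SPLP} Strongly polynomial linear programming in $O(nm^2+m^{50})$
operations. Preprint, arXiv:2612.15390, 2026.

\end{thebibliography}

\end{document}
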